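# Prescribing the Regularization Path and the Loss Curve of Column $\ell_{2,0}$-Regularized Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The order of a nonnegative matrix factorization is often read from the decay of the reconstruction loss, either over consecutive orders or along the regularization path of a column $\ell_{2,0}$ penalty. With signed factors, the optimal loss is convex in the order, and the path of a generic matrix visits every order. We ask which paths and loss curves occur when the factors are nonnegative and every problem is solved globally. First, after order one, the path can visit any prescribed orders at any prescribed breakpoints, and the skipped orders remain skipped under perturbation. Second, every strictly decreasing finite sequence ending in zero is exactly the end of the loss curve of some nonnegative matrix. The size of our matrix is optimal up to a logarithmic factor, and up to a constant when the first decrement is the smallest. Third, any $L$ positive numbers within a factor $\kappa$ of each other occur as consecutive marginal losses at an order polynomial in $L$ and $\log\kappa$. In the worst case an order proportional to $\log\kappa$ is necessary.

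**Index Terms**—column sparsity, inverse problems, model-order selection, nonnegative matrix factorization, regularization path

## I. Introduction

Nonnegative matrix factorization (NMF) approximates $X\in\mathbb R_+^{n\times m}$ by a sum of $k$ nonnegative rank-one components [1]. The best attainable loss and the marginal loss at order $k$ are
$$e_k(X)=\min_{U\in\mathbb R_+^{n\times k},\,V\in\mathbb R_+^{m\times k}}\|X-UV^\top\|_F^2,\qquad d_k(X)=e_{k-1}(X)-e_k(X).$$
A common way to choose $k$ is to look for an elbow in this curve [2]; see [3] for a comparison of selection methods.

He and Gu [4], building on the signed model of [5], replace the search over $k$ by the problem
$$\min_{U\in\mathbb R_+^{n\times r},\,V\in\mathbb R_+^{m\times r}}\ \tfrac12\|X-UV^\top\|_F^2+\tfrac\mu2\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda\big(\|U\|_{2,0}+\|V\|_{2,0}\big),\tag{1}$$
where $\mu$ is very small. They vary $\lambda$ and select an order at which the ratio of successive marginal losses along the path exceeds a threshold. They also prove that the true order is recovered under a small-noise condition. Their procedure raises an inverse question: *which sequences of orders, and which marginal losses, can such a rule be shown?*

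For signed factors, the marginal losses are the squared singular values, so they never increase. For NMF, order one is still given by the singular value decomposition (SVD), but order two is already strongly NP-hard [6]. Lower bounds on the order needed for a given loss follow from the nonnegative nuclear norm [7]. It is classical that a Lagrangian path misses the nonconvex parts of a trade-off curve [8]. These results do not say which curves occur, and we know of no published answer. Our model for an answer is the theorem of Greenbaum, Pták, and Strakoš that GMRES admits every nonincreasing convergence curve [9].

We prove three results.

1. **Regularization paths.** Theorem 1 determines all exact paths of matrices whose leading singular value is simple. The only restriction is that order one is visited.
2. **Loss curves.** Theorem 2 realizes any positive numbers as the last marginal losses of a matrix whose rank equals its nonnegative rank. The matrix has nearly the smallest possible size.
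3. **Position of a pattern.** Theorem 3 realizes any pattern at an order polylogarithmic in its dynamic range, for a fixed length. Proposition 1 gives a logarithmic lower bound that is independent of the matrix size.

Several tools come from earlier work. A heavy border pins one component in [6], and gadgets that control nonnegative rank appear in [10]. Theorem 3 exploits identities that need exponentially large coefficients, a phenomenon studied for nonnegative rank in [11] and for Sherali–Adams proofs in [12]. Its proof adapts the fractional counting of [13] and the rectangle decompositions of [14]–[16]. We prove the versions that we need.

Section II relates (1) to the loss curve. Sections III and IV state the main results, Section V describes the construction behind Theorems 2 and 3, and Section VI closes. The appendices contain the proofs.

**Notation:** $\|U\|_{2,0}$ counts the nonzero columns of $U$, and $\operatorname{rank}_+$ is the nonnegative rank. We write $\sigma_j$ for singular values, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\odot$ for the entrywise product. Further, $[p]=\{1,\dots,p\}$, $\mathbf 1_A$ is the indicator vector of $A$, and $G_S$ consists of the rows of $G$ indexed by $S$. A rectangle $A\times B$ is identified with the matrix $\mathbf 1_A\mathbf 1_B^\top$.

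## II. Preliminaries

**The Loss Curve.** Nonnegative matrices have nonnegative inner products. Hence, as in [4, Theorem 1],
$$\sum_{i=1}^k\|x_i\|_2\|y_i\|_2\le\sqrt k\,\Big\|\sum_{i=1}^kx_iy_i^\top\Big\|_F\qquad(x_i,y_i\ge0).\tag{2}$$
Balanced factors of a bounded matrix are therefore bounded. It follows that $\{Y\ge0:\operatorname{rank}_+(Y)\le k\}$ is closed, and that $e_k$ is attained and continuous.

**The Exact Path.** At a global minimizer of (1), both factors have the same nonzero columns. We call their number the order *selected* at $\lambda$. For $\mu=0$, the selected orders are exactly the minimizers of $e_k+4\lambda k$ over $0\le k\le r$. For $\mu>0$, the same holds with $e_k$ replaced by
$$e_{k,\mu}(X)=\min_{U,V\ge0,\ k\text{ columns}}\ \|X-UV^\top\|_F^2+\mu\big(\|U\|_F^2+\|V\|_F^2\big).$$

Thus a path consists of orders $0=k_0<k_1<\dots<k_L$ and breakpoints $\lambda_1>\dots>\lambda_L>0$. Order $k_i$ is selected on $(\lambda_{i+1},\lambda_i)$, where $\lambda_0=\infty$ and $\lambda_{L+1}=0$.

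If $\mu=0$ and $\sigma_1>\sigma_2$, as for every positive matrix, then $k_1=1$. Indeed, $e_0-e_1=\sigma_1^2$ by the Perron–Frobenius theorem, whereas $e_0-e_k<k\sigma_1^2$ for $k\ge2$.

## III. Structural Properties of the Regularization Path

The condition $k_1=1$ is the only restriction.

**Theorem 1 (Prescribed Paths).** *Let $0=k_0<1=k_1<k_2<\dots<k_L=r$ and $\lambda_1>\dots>\lambda_L>0$. There is $X\in\mathbb R_+^{2r\times2r}$, with $\sigma_1>\sigma_2$ and $\operatorname{rank}(X)=\operatorname{rank}_+(X)=r$, whose path at $\mu=0$ has these orders and breakpoints. No other order is selected, even at a breakpoint. The set of selected orders is the same for all nonnegative matrices sufficiently close to $X$ and all sufficiently small $\mu\ge0$.*

Appendix A contains the proof.

*Remark 1.* With signed factors, orders drop out of the path only when singular values coincide, and they are still selected at the breakpoint. In NMF, the path can jump from order $1$ to order $r$ on an open set of positive matrices. No refinement of the $\lambda$-grid recovers the missing orders as global minimizers.

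## IV. Structural Properties of the Loss Curve

The path sees only the lower convex envelope of the loss curve. We now prescribe the curve itself. For positive numbers $a_1,\dots,a_L$, put
$$\underline a_i=\min_{j\le i}a_j,\qquad\Gamma(a)=\sum_{i=1}^L\frac{a_i}{\underline a_i},\qquad\kappa(a)=\frac{\max_ia_i}{\min_ia_i}.$$

**Theorem 2 (Prescribed Tails).** *For all $a_1,\dots,a_L>0$, there is a nonnegative matrix $X$ with $r\le5\Gamma(a)$ columns and at most $6\Gamma(a)$ rows such that $\operatorname{rank}(X)=\operatorname{rank}_+(X)=r$ and*
$$d_{r-L+i}(X)=a_i,\qquad i=1,\dots,L.$$

Since $e_r(X)=0$, every strictly decreasing finite sequence ending in zero is the end of a loss curve. If the curve may continue afterwards, a pattern of large dynamic range can be placed much earlier.

**Theorem 3 (Prescribed Windows at Low Order).** *There is an absolute constant $C$ with the following property. For all $a_1,\dots,a_L>0$, there are a nonnegative matrix $X$ and an order $k\le(L+1+\log_2\kappa(a))^C$ such that*
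$$d_{k+i}(X)=a_i,\qquad i=1,\dots,L.$$

Both theorems are proved in Appendix C. The next bounds, proved in Appendix A, limit how far they can be improved.

**Proposition 1.** *Every $X\in\mathbb R_+^{n\times m}$ and all $0\le k<l$ satisfy*
$$\text{(a)}\quad e_k\le\min(n,m)\,d_{k+1},\qquad\qquad\text{(b)}\quad e_k-e_l\le4^{k+l}d_{k+1}.$$

*Remark 2 (Size).* By (a), any matrix having $a_1,\dots,a_L$ as consecutive marginal losses satisfies
$$\min(n,m)\ge\Gamma_*(a):=\max_i\frac{a_i+\dots+a_L}{a_i}.$$
If $a_1$ is the smallest term, then $\Gamma=\Gamma_*$. In general,
$$\Gamma\le2\Gamma_*\big(1+\log_2(a_1/\underline a_L)\big).$$
To see this, divide the indices into runs, starting a new run whenever $\underline a_i$ falls below half its value at the start of the current run. Each run contributes at most $2\Gamma_*$ to $\Gamma$.

*Remark 3 (Position).* By (b), a realization at orders $k+1,\dots,k+L$ requires $a_j/a_i\le16^{k+L}$ for $i<j$. An increasing pattern therefore needs $k+L\ge\frac14\log_2\kappa$. In particular, a loss curve cannot be prescribed arbitrarily from order zero.

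*Remark 4 (Elbows).* Take $a=(1,\varepsilon,3)$ with $0<\varepsilon<1$ in Theorem 2. The marginal-loss ratio at order $r-2$ is $1/\varepsilon$, so this order passes any fixed elbow threshold when $\varepsilon$ is small. Yet its loss lies strictly above the chord between orders $r-3$ and $r$, so the exact path never visits it.

## V. A Switching Construction

### A. Removing Many Components at a Small Cost

Let $U=[u_1,\dots,u_p]$, $V=[v_1,\dots,v_p]$, and $G$ be nonnegative, where $G$ has $p$ rows. Assume that each $v_t$ has a *private coordinate*, at which it is positive and all other columns of $V$ vanish. For $E\ge0$, define
$$\mathcal B(E)=\begin{pmatrix}G&I_p&0\\0&I_p&V^\top\\0&U&E\end{pmatrix}.$$

A *fan* of a family of rectangles $A_t\times B_t$ is a rectangle
$$\Big(\bigcap_{t\in T}A_t\Big)\times\Big(\bigcup_{t\in T}B_t\Big)\quad\text{or}\quad\Big(\bigcup_{t\in T}A_t\Big)\times\Big(\bigcap_{t\in T}B_t\Big),\qquad T\ne\emptyset.$$
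It is *proper* if $|T|\ge2$.

The next lemma shows that the cost of removing a set $S$ of terms from $UV^\top$ is governed by the rank of $G_S$.

**Lemma 1 (Switching).**

(a) *For every $S\subseteq[p]$,*
$$\operatorname{rank}_+\mathcal B\Big(\sum_{t\notin S}u_tv_t^\top\Big)\le2p+\operatorname{rank}_+(G_S).$$

(b) *Suppose $\operatorname{rank}_+\mathcal B(E)\le2p+j$. Then there are $S\subseteq[p]$ with $\operatorname{rank}(G_S)\le j$ and $Y\ge0$ with $\operatorname{rank}_+(Y)\le2p+j$ such that*
$$E=\sum_{t\notin S}u_tv_t^\top+Y$$
*outside at most $j$ proper fans of the rectangles $\operatorname{supp}u_t\times\operatorname{supp}v_t$.*

Given a target $M\ge0$, let
$$\widehat e_k=\inf\{\|M-E\|_F^2:\ E\ge0,\ \operatorname{rank}_+\mathcal B(E)\le k\}.$$
Let $X_\omega$ be obtained from $\mathcal B(M)$ by multiplying the first two block rows by $\omega$, and then the first two block columns by $\omega$.

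**Lemma 2 (Exact Realization).** *Suppose that $G,U,V,M$ depend continuously on $z$ in the cube $\|z-z^*\|_\infty\le\varepsilon$. Suppose also that $|\widehat e_{k+j}(z)-z_j|<\varepsilon$ on the cube for every coordinate $j$. Then there are $z$ and $\omega$ with $e_{k+j}(X_\omega(z))=z_j^*$ for all $j$.*

Both lemmas are proved in Appendix B.

### B. A Residual That Resists Local Changes

Theorem 3 needs one more ingredient, which is constructed in Appendix D.

**Proposition 2.** *For every sufficiently large multiple $N$ of $10$, there are a real matrix $W$ and rectangles $R_1,\dots,R_K$, with $K\le N^{330}$, satisfying the following. Let $\delta=2^{-N}$, and let $J$ be the positive constant matrix of the same size as $W$ with $\|J\|_F=1$.*

1. *$\langle W,J\rangle=1$, and $J=\sum_sc_sR_s$ for some real numbers $c_s$.*
2. *$x^\top Wy\ge-\delta\|x\|_2\|y\|_2$ for all $x,y\ge0$.*
3. *$\|W\odot R_s\|_2\le\delta$ for every $s$.*

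**Lemma 3.** *Let $\operatorname{rank}(Z)\le\varrho$. Suppose that, outside at most $h$ fans of the $R_s$, the matrix $Z$ agrees with a matrix of nonnegative rank at most $\varrho$. Then*
$$\langle W,Z\rangle\ge-2^h\sqrt{K\varrho}\,\delta\,\|Z\|_F.$$

See Appendix B for the proof.

## VI. Conclusions

Global optimality imposes very little shape on the quantities used for NMF order selection. The exact path of (1) is arbitrary after order one, and any finite positive pattern of marginal losses occurs, even for exactly factorizable data. A justification of an elbow rule must therefore use assumptions on the data, such as the small-noise condition of [4]. Two quantitative gaps remain: the logarithm in Remark 2 and the exponent $C$ in Theorem 3, which we have not optimized.

## Appendix A: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* An *averaging matrix* is the orthogonal projector onto the vectors that are constant on the parts of a partition of $[r]$. Choose successively finer partitions with $k_1,\dots,k_L$ parts. Let $P_1,\dots,P_L$ be their averaging matrices, and set $P_0=0$.

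For each $i$, choose an orthonormal basis $\{q_j:k_{i-1}<j\le k_i\}$ of $\mathcal E_i=\operatorname{range}(P_i-P_{i-1})$. We require that no basis vector lies in a proper subspace of $\mathcal E_i$ of the form $\mathcal E_i\cap\operatorname{range}P$ with $P$ an averaging matrix. There are finitely many such subspaces, so a random basis works.

Put $s_i=2\sqrt{\lambda_i}$ and $\sigma_j=s_i$ for $k_{i-1}<j\le k_i$. Define
$$A=\sum_j\sigma_j(1+j\varepsilon)q_jq_j^\top,\qquad B=\sum_j\frac{\sigma_j}{1+j\varepsilon}q_jq_j^\top,$$
$$U=\begin{pmatrix}\varepsilon I\\(A-\varepsilon^2I)^{1/2}\end{pmatrix},\qquad V=\begin{pmatrix}\varepsilon I\\(B-\varepsilon^2I)^{1/2}\end{pmatrix}.$$
As $\varepsilon\to0$, both square roots tend to $\sum_i(\sqrt{s_i}-\sqrt{s_{i+1}})P_i$. This matrix is entrywise positive because $P_1$ is. Fix $\varepsilon>0$ so small that $U,V\ge0$ and $A$ has simple spectrum, and let $X=UV^\top$.

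Since $U^\top U=A$ and $V^\top V=B$, the expansion $X=\sum_j(Uq_j)(Vq_j)^\top$ is an SVD with singular values $\sigma_j$. Thus
$$e_k\ge\sum_{j>k}\sigma_j^2.\tag{3}$$
Equality holds at $k=k_i$, because the truncation $UP_iV^\top$ has nonnegative rank at most $k_i$.

Suppose that equality holds for some $k$ with $k_{i-1}<k<k_i$. Then $i\ge2$, and some best rank-$k$ approximation is nonnegative. By the Eckart–Young theorem it has the form $UPV^\top$. Here $P$ is the $A$-orthogonal projector onto a $k$-dimensional space lying between $\operatorname{range}P_{i-1}$ and $\operatorname{range}P_i$.

The leading block of $UPV^\top$ is $\varepsilon^2P$, so $P\ge0$. Also $P\mathbf 1=\mathbf 1$. Since $AP=P^\top A$ and $\mathbf 1$ is an eigenvector of $A$, we obtain $P^\top\mathbf 1=\mathbf 1$. Hence $P$ is doubly stochastic and $\|P\|_2\le1$, which makes the projector $P$ symmetric. Each of its irreducible blocks has a simple eigenvalue $1$, so $P$ is an averaging matrix.

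Now $P$ commutes with $A$, so its range is spanned by some of the $q_j$. It therefore contains a basis vector of $\mathcal E_i$ but not all of $\mathcal E_i$. This contradicts the choice of basis.

The right side of (3) has slope $-4\lambda_i$ between $k_{i-1}$ and $k_i$, and (3) is strict away from the $k_i$. This proves the assertions for $\mu=0$.

Finally, the set of selected orders is determined by finitely many strict inequalities among $e_0,\dots,e_r$. They persist because $e_{k,\mu}(X')\to e_k(X)$ as $(X',\mu)\to(X,0)$. For this limit, bound $e_{k,\mu}(X')$ below by $e_k(X')$, and above by inserting an optimal pair for $X$. ∎

*Proof of Proposition 1.* Let $UV^\top$ be optimal at order $k$, with residual $R=X-UV^\top$.

(a) Some row of $R$ has squared norm at least $e_k/n$. Set that row of $U$ to zero, and reproduce that row of $X$ with one new component. The argument for columns is symmetric.

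(b) Let $AB^\top$ be optimal at order $l$, and put $q=k+l$. For $\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^l$, define $D\xi=B\xi''-V\xi'$. Fix an orthonormal basis of the range of $D$.

Setting a coordinate of $\xi$, or a coordinate of $D\xi$ in this basis, to zero gives at most $2q$ hyperplanes. They divide $\mathbb R_+^q$ into pointed polyhedral cones. These cones have at most $\binom{2q}{q-1}\le4^q$ extreme rays in total; let the vectors $\xi_\alpha$ generate them. For two generators of the same cone, the vectors $D\xi_\alpha$ have nonnegative inner product.

Write row $s$ of $[U\ A]$ as $\sum_\alpha x_\alpha(s)\xi_\alpha^\top$ with $x_\alpha(s)\ge0$, using the generators of a single cone. Then
$$\Delta:=AB^\top-UV^\top=\sum_\alpha\Delta_\alpha,\qquad\Delta_\alpha=x_\alpha(D\xi_\alpha)^\top,\qquad\sum_\alpha\|\Delta_\alpha\|_F^2\le\|\Delta\|_F^2.$$
Moreover,
$$UV^\top+\Delta_\alpha=\big(U-x_\alpha\xi_\alpha'^{\top}\big)V^\top+x_\alpha(B\xi''_\alpha)^\top$$
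is a nonnegative factorization of order $k+1$. Hence $d_{k+1}\ge2\langle R,\Delta_\alpha\rangle-\|\Delta_\alpha\|_F^2$. Summing over $\alpha$ gives
$$4^qd_{k+1}\ge2\langle R,\Delta\rangle-\|\Delta\|_F^2=e_k-e_l.\qquad∎$$

## Appendix B: Proofs of the Switching Lemmas

*Proof of Lemma 1.* Call the three block rows of $\mathcal B(E)$ the *switch*, *anchor*, and *free* rows. Call the three block columns the *key*, *anchor*, and *free* columns.

(a) For $t\notin S$, use switch row $t$ as one component. As a second, use $\binom1{u_t}\binom1{v_t}^\top$, placed on anchor row $t$, anchor column $t$, and the free rows and columns. For $t\in S$, use anchor column $t$ as one component, and the part $v_t^\top$ of anchor row $t$ as another. Only $G_S$ remains.

(b) Fix a decomposition into at most $2p+j$ nonzero nonnegative rank-one components. Call a component *local to $t$* if $t$ is the only anchor column it meets, or the only anchor row it meets. The central identity block shows that no component is local to two indices.

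Each $t$ has at least two local components. One is positive at (switch row $t$, anchor column $t$). Another is positive at (anchor row $t$, the private coordinate of $v_t$). They are distinct because the upper right block is zero.

Call $t$ *locked* if it has exactly two local components and one of them meets a key column. Let $S$ be the set of all other indices. Write $S=S_1\cup S_2$, where the indices in $S_1$ have at least three local components and those in $S_2$ have exactly two. If $j'$ components are nonlocal, then $|S_1|+j'\le j$.

Consider a component that contributes to row $t$ of $G$. It meets no anchor row, and no anchor column except possibly $t$. For $t\in S_2$ it cannot be local to $t$, so it is nonlocal. Hence $\operatorname{rank}(G_{S_2})\le j'$, and $\operatorname{rank}(G_S)\le j$.

Now let $t$ be locked. Its local component that meets a key column lies within the switch rows. The other local component therefore supplies the whole entry at (anchor row $t$, anchor column $t$). On this row and column and the free ones, it has the form $\binom1{x_t}\binom1{y_t}^\top$ with $0\le x_t\le u_t$ and $0\le y_t\le v_t$. The differences $u_t-x_t$ and $v_t-y_t$ are supplied by nonlocal components.

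Suppose that a nonlocal component meets a nonempty set $T$ of anchor columns. Then $|T|\ge2$, it meets no anchor row, and its free rows lie in $\bigcap_{t\in T}\operatorname{supp}u_t$. Assign to it the first fan of $T$. Treat nonlocal components that meet anchor rows symmetrically. This gives at most $j$ proper fans.

If $x_t(a)y_t(b)\ne u_t(a)v_t(b)$ for a locked $t$, then $u_t(a)v_t(b)>0$, and $x_t(a)\ne u_t(a)$ or $y_t(b)\ne v_t(b)$. In either case $(a,b)$ lies in an assigned fan. Taking $Y$ to be the sum of the free blocks of all other components completes the proof. ∎

*Proof of Lemma 2.* Positive row and column scalings preserve nonnegative rank. Therefore $e_l(X_\omega)$ is the least weighted squared distance from $\mathcal B(M)$ to a matrix of nonnegative rank at most $l$. The weights are $1$ on the last block and $\omega^2$ or $\omega^4$ elsewhere. So $e_l(X_\omega)$ is nondecreasing in $\omega$ and at most $\widehat e_l$.

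When $\widehat e_l$ is finite, the minimizers stay bounded as $\omega\to\infty$. Any limit point has the form $\mathcal B(E)$ and nonnegative rank at most $l$. Hence $e_l(X_\omega)\to\widehat e_l$.

The open sets
$$\{z:\ e_{k+j}(X_\omega(z))>z_j-\varepsilon\ \text{ for all }j\}$$
increase with $\omega$ and cover the cube. By compactness, one of them is the whole cube. For that $\omega$, the continuous map
$$z\mapsto z^*+z-\big(e_{k+j}(X_\omega(z))\big)_j$$
sends the cube into itself. Brouwer's theorem gives a fixed point, which is the required $z$. ∎

*Proof of Lemma 3.* A fan $F$ splits, by columns or by rows, into at most $K$ rectangles, each contained in some $R_s$. Hence $\|W\odot F\|_2\le\sqrt K\delta$.

Classify the rows and the columns by their membership in the sides of the fans. This partitions the entries into at most $4^h$ rectangles $Q$, each contained in a fan or disjoint from all of them. In the first case,
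$$|\langle W,Z\odot Q\rangle|\le\sqrt{K\varrho}\,\delta\|Z\odot Q\|_F,$$
because $Z\odot Q$ has rank at most $\varrho$. In the second case, property 2 of Proposition 2 and (2) give
$$\langle W,Z\odot Q\rangle\ge-\sqrt\varrho\,\delta\|Z\odot Q\|_F.$$
Sum over $Q$ and apply the Cauchy–Schwarz inequality. ∎

## Appendix C: Proofs of the Realization Theorems

### A. Proof of Theorem 2

Let $p_i=1+\lfloor a_i/\underline a_i\rfloor$ and $p=\sum_ip_i\le2\Gamma(a)$. Divide $[p]$ into consecutive groups $F_1,\dots,F_L$ of sizes $p_1,\dots,p_L$.

Choose the rows of $G\in\mathbb R_+^{p\times L}$ in order. A row in $F_i$ is positive in its first $i$ coordinates and zero afterwards. It is chosen outside every proper subspace of $\mathbb R^i$ spanned by earlier rows.

For $0\le j<L$, put $z_j^*=\sum_{i>j}a_i$. Given $z$ near $z^*$, set $z_L=0$ and $b_i=z_{i-1}-z_i$. On a sufficiently small cube,
$$0<b_i/p_i<b_{i'}\qquad\text{for all }i'\le i.\tag{4}$$
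For $t\in F_i$, let $w_t=b_i/p_i$, $u_t=\sqrt{w_t}\,\mathbf 1_{\{t\}}$, and $v_t=\mathbf 1_{\{t\}}$. Take $M=0$. We claim that, for $j\le L$,
$$\operatorname{rank}(G_S)\le j\quad\Longrightarrow\quad\sum_{t\in S}w_t\le b_1+\dots+b_j.\tag{5}$$

Let $i$ be the largest index such that some row in $S\cap F_i$ is spanned by earlier rows in $S$. Put $i=0$ if there is none. By the choice of $G$, the rows in $S\cap(F_1\cup\dots\cup F_i)$ span $\mathbb R^i$. Their weight is at most $b_1+\dots+b_i$. Every later row in $S$ increases the rank, so $i\le j$ and there are at most $j-i$ later rows.

Charge the later rows lying in $F_{i+1},\dots,F_j$ to their own groups. The number of rows beyond $F_j$ is at most the number of these groups that $S$ misses. Charge each such row to a different missed group. By (4), no group $F_{i'}$ is charged more than $b_{i'}$. This proves (5).

All proper fans are empty here, since the supports are disjoint. Lemma 1(b) and (5) therefore give $\widehat e_{2p+j}\ge\sum_{i>j}b_i=z_j$. Lemma 1(a) with $S=F_1\cup\dots\cup F_j$ gives equality. By Lemma 2, some $X=X_\omega(z)$ satisfies $e_{2p+j}(X)=z_j^*$ for $0\le j<L$.

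This matrix has $3p\le6\Gamma(a)$ rows and $r=2p+L\le5\Gamma(a)$ columns. The matrices $U$ and $V$ are invertible and $G$ has rank $L$, so $X$ has full column rank. Hence $\operatorname{rank}_+(X)=r$ and $e_r(X)=0$. ∎

### B. Proof of Theorem 3

**Parameters.** For $0\le i\le L$, put $g_i=L+1-i$, and let $H=\sum_ig_i$. Take $W$ and $R_s=A_s\times B_s$ from Proposition 2, and set
$$p=(L+1)K,\qquad\varrho=3p+H,\qquad\eta=4^H\sqrt{K\varrho}\,2^{-N},\qquad k=2p+H-L-1.$$
Some $N=O(L^2+\log\kappa)$ gives $\eta\le1/(6L\kappa)$. Then $k$ satisfies the stated bound.

Let
$$\theta_j^*=\eta\,\frac{a_1+\dots+a_j}{a_1+\dots+a_L},\qquad0\le j\le L,$$
and let $\theta$ range over the cube $\|\theta-\theta^*\|_\infty\le3\eta^2$. On this cube, $\theta_0\le\dots\le\theta_L$ and $|\theta_i|\le2\eta$.

Index the $p$ terms by pairs $t=(i,s)$, and let $F_i$ be the set of pairs with first entry $i$. Let $G$ be block diagonal, with a positive $K\times g_i$ Vandermonde block for each $F_i$. Then
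$$\operatorname{rank}(G_S)=\sum_i\min(|S\cap F_i|,g_i).$$
Define
$$u_{(i,s)}=\mathbf 1_{A_s},\qquad v_{(i,s)}=\begin{pmatrix}(\Omega-\theta_ic_s)\mathbf 1_{B_s}\\ \epsilon\,\mathbf 1_{\{(i,s)\}}\end{pmatrix},\qquad M=\Big(\Omega\sum_sR_s-W,\ \ 0\Big).$$
Here $\epsilon>0$ satisfies $\epsilon^2\sum_s|A_s|\le\eta^2$. The $R_s$ cover all entries because they span $J$, so these data are nonnegative for large $\Omega$.

A prime will denote deletion of the last $p$ columns. The terms of $F_i$ add up to
$$E_i:=\Big(\sum_{t\in F_i}u_tv_t^\top\Big)'=\Omega\sum_sR_s-\theta_iJ.$$
We show that
$$\big|\widehat e_{k+j}-\|W\|_F^2+2\theta_j\big|\le5\eta^2,\qquad0\le j\le L.\tag{6}$$

**Upper bound.** Note that $k+j=2p+H-g_j$. Lemma 1(a), with $S$ the complement of $F_j$, gives
$$\widehat e_{k+j}\le\|W-\theta_jJ\|_F^2+\eta^2\le\|W\|_F^2-2\theta_j+5\eta^2.$$

**Lower bound.** Let $\operatorname{rank}_+\mathcal B(E)\le k+j$, and apply Lemma 1(b). Put $I=\{i:|S\cap F_i|<g_i\}$. The bound on $\operatorname{rank}(G_S)$ gives $\sum_{i\in I}g_i\ge g_j$. Hence either $|I|\ge2$, or $I=\{i\}$ with $i\le j$.

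To the fans from the lemma, add the rectangles $R_s$ with $(i,s)\in S$ and $i\in I$. There are now at most $2H$ fans. Outside them, $E'-\sum_{i\in I}E_i$ agrees with a matrix of nonnegative rank at most $\varrho$.

These fans do not cover all entries. Otherwise Lemma 3 with $Z=-J$ would give $-1\ge-\eta$. If $|I|\ge2$, then at an uncovered entry $E'-M'$ is at least $\Omega-\|W\|_F-2$. For $\Omega$ large, independently of $\theta$, this implies the lower bound in (6).

If $I=\{i\}$, put $Z=E'-E_i$. This matrix has rank at most $\varrho$, so Lemma 3 gives $\langle W,Z\rangle\ge-\eta\|Z\|_F$. Consequently,
$$\begin{aligned}\|E-M\|_F^2&\ge\|W-\theta_iJ+Z\|_F^2\\&\ge\|W-\theta_iJ\|_F^2-(\eta+|\theta_i|)^2\\&\ge\|W\|_F^2-2\theta_j-5\eta^2.\end{aligned}$$
This proves (6).

**Conclusion.** Apply Lemma 2 with $z_j=\|W\|_F^2-2\theta_j$ and $\varepsilon=6\eta^2$. It gives a matrix with
$$d_{k+j}=\frac{2\eta\,a_j}{a_1+\dots+a_L},\qquad1\le j\le L.$$
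A positive multiple of this matrix is the required $X$. ∎

## Appendix D: Proof of Proposition 2

Throughout, $N$ is large, $D=N/10$, $T=N^2$, $\Lambda=N^5$, and $\gamma=2^{-N^2/2}$.

### A. A Nearly Consistent Matching Problem

There are stages $1,\dots,T+1$, each with left and right *ports*. Every port belongs to one *node*. The nodes are as follows.

- For $t\le T$, class $\mathcal C_t$ has $2N$ nodes. Each owns two right ports at stage $t$ and one left port at stage $t+1$.
- The *terminal* class $\mathcal C_{T+1}$ has $2N$ nodes. Each owns one right port at stage $T+1$.
- *Fixed* nodes own one port each. They supply $2N+1$ left ports at stage $1$, $N$ left ports at each of the stages $2,\dots,T$, and $N$ right ports at stage $T+1$.

Suppose that all fixed nodes, and $r_t$ nodes of each $\mathcal C_t$, are switched on. The ports of these nodes balance at every stage exactly when
$$2N+1=2r_1,\qquad N+r_{t-1}=2r_t\quad(2\le t\le T),\qquad r_T=N+r_{T+1}.\tag{7}$$
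From now on, $r_t$ denotes the real solution: $r_t=N+2^{-t}$ for $t\le T$, and $r_{T+1}=2^{-T}$. Let $\rho_t\ge N$ be the common value of the two sides of the equation for stage $t$.

Each port $\pi$ has a variable $z_\pi$. Its alphabet $\Sigma_\pi$ consists of $0$ and the ports on the opposite side of the same stage. We have $\sum_\pi|\Sigma_\pi|\le\Lambda$. Write $\Sigma_I=\prod_{\pi\in I}\Sigma_\pi$.

An assignment to two variables is *forbidden* if it does one of the following:

- (i) it gives zero to a fixed port, or a nonzero value to a terminal port;
- (ii) it gives zero to exactly one of two ports of the same node;
- (iii) it satisfies exactly one of $z_\pi=\pi'$ and $z_{\pi'}=\pi$.

**Lemma 4.** (a) *The constant $1$ is a linear combination of indicators of forbidden assignments.*

(b) *There are signed measures $\nu_I$ on $\Sigma_I$, for $|I|\le2D$, that have total mass $1$ and are consistent under marginalization. The assignments that have negative mass or contain a forbidden assignment have total absolute mass at most $\gamma$.*

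*Proof.* (a) Work modulo the span of the forbidden indicators. By (iii), $1[z_\pi=\pi']\equiv1[z_{\pi'}=\pi]$. Summing shows that the numbers of nonzero left and right ports at each stage are congruent.

Let $s_t$ count the nodes of $\mathcal C_t$ whose first port is nonzero. By (i) and (ii), the $s_t$ satisfy (7) as congruences. Hence $s_{T+1}\equiv2^{-T}$. But (i) also gives $s_{T+1}\equiv0$.

(b) Declare all fixed nodes on. An assignment $\zeta\in\Sigma_I$ declares the node of $\pi\in I$ off if $\zeta_\pi=0$. Otherwise it creates the link $\{\pi,\zeta_\pi\}$ and declares both of its nodes on.

Set $\nu_I(\zeta)=0$ if a node is declared both on and off, or if two different links share a port. Otherwise let $\alpha_t$ and $\beta_t$ count the nodes of $\mathcal C_t$ declared on and off, and let $\ell_t$ count the links at stage $t$. With $(x)_j=x(x-1)\cdots(x-j+1)$, set
$$\nu_I(\zeta)=\prod_{t=1}^{T+1}\frac{(r_t)_{\alpha_t}\,(2N-r_t)_{\beta_t}}{(2N)_{\alpha_t+\beta_t}\,(\rho_t)_{\ell_t}}.$$
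The denominators are positive, since $\alpha_t+\beta_t\le0.4N$ and $\ell_t\le0.2N$.

A contradictory assignment has only contradictory extensions. Extend any other assignment to a new port $\pi$ in two steps.

First, if the node of $\pi$ is undeclared and lies in $\mathcal C_t$, declare it on or off. The mass is multiplied by
$$\frac{r_t-\alpha_t}{2N-\alpha_t-\beta_t}\qquad\text{or}\qquad\frac{2N-r_t-\beta_t}{2N-\alpha_t-\beta_t},$$
and these factors sum to $1$.

Second, choose $\zeta_\pi$. It is forced if the node is off or $\pi$ is already linked. Otherwise let $\rho$ and $\ell$ refer to the stage of $\pi$. Suppose that the opposite side has $f$ fixed ports and $g\in\{0,1,2\}$ ports for each node of a class $\mathcal C_u$, so that $\rho=f+gr_u$. Each unlinked port of a node already on gives the factor $1/(\rho-\ell)$. Each port of an undeclared node gives the factor
$$\frac{r_u-\alpha_u}{(2N-\alpha_u-\beta_u)(\rho-\ell)}.$$
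The factors sum to
$$\frac{(f+g\alpha_u-\ell)+g(r_u-\alpha_u)}{\rho-\ell}=1.$$
This proves consistency, and the total mass is that of $\nu_\emptyset$, which is $1$.

A factor is negative only when it switches on a further terminal node after the first. In any step, the negative factors have total absolute value at most $0.4N/0.8N=1/2$. So the absolute values of all factors sum to at most $2$. The factors that switch on the first terminal node sum to at most $2^{-T}$.

There are at most $4D$ steps. Hence the assignments with a terminal node on have total absolute mass at most $4D\,2^{4D-T}\le\gamma$. Every other assignment has nonnegative mass, and has mass zero if it contains a forbidden assignment. ∎

### B. The Matrix and the Rectangles

Identify each alphabet with a cyclic group. For a character $\chi$ of their product, let $|\chi|$ be the number of variables on which it depends. At most $\Lambda^j$ characters have $|\chi|=j$.

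Write $\mathbb E$ for uniform expectation and $\widetilde{\mathbb E}$ for integration against the $\nu_I$. Define the real function
$$\psi=\sum_{|\chi|\le2D}\widetilde{\mathbb E}[\bar\chi]\,\chi.$$
Its Fourier coefficients have modulus at most $2$, so $\|\psi\|_\infty\le4\Lambda^{2D}$. Also $\mathbb E[\psi f]=\widetilde{\mathbb E}f$ whenever $f$ depends on at most $2D$ variables.

Put $P=\Lambda^8$. A row index $a$ assigns a pointer $a_\pi\in[P^4]$ to every port. A column index $b$ assigns a table $(b_{\pi,i})_{i\in[P^4]}$, with entries in $\Sigma_\pi$, to every port. Let $z(a,b)_\pi=b_{\pi,a_\pi}$, and define
$$W_{ab}=\psi(z(a,b))\,J_{ab}.$$
Then $\langle W,J\rangle=\mathbb E\psi=1$.

Fixing the two relevant pointers splits the event that $z(a,b)$ contains a given forbidden assignment into $P^8$ rectangles. Take all these rectangles as the $R_s$. There are at most $\Lambda^2P^8=N^{330}$ of them, and Lemma 4(a) gives property 1.

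For properties 2 and 3, let $x(a),y(b)\ge0$ with $\mathbb Ex^2=\mathbb Ey^2=1$. We prove
$$\mathbb E[xy\,\psi(z)]\ge-4\Lambda^{-D}.\tag{8}$$
We also prove that $|\mathbb E[xy\,\psi(z)]|\le4\Lambda^{-D}$ when $xy^\top$ is supported in some $R_s$. This suffices, because signed vectors split into positive and negative parts and $16\Lambda^{-D}=16N^{-N/2}\le\delta$.

**Splitting the rows.** Start with $x'=x$. While $\mathbb Ex'>P^{-D}$, choose a set $I$ of ports and pointer values $\alpha$ maximizing $P^{|I|}\mathbb E[x'1_{a_I=\alpha}]$. Remove the piece $\xi=x'1_{a_I=\alpha}$ from $x'$.

Comparison with $I=\emptyset$ and the Cauchy–Schwarz inequality give
$$\mathbb Ex'\le P^{|I|}\mathbb E\xi\le P^{-|I|},$$
so $|I|<D$. Maximality also gives
$$\mathbb E[\xi1_{a_S=\beta}]\le P^{-|S|}\mathbb E\xi\qquad\text{whenever }S\cap I=\emptyset.\tag{9}$$

**Splitting the columns.** For each piece $\xi$, write $y=\sum_{\zeta\in\Sigma_I}y_\zeta$ according to the values $\zeta_\pi=b_{\pi,\alpha_\pi}$. Discard the pairs $(\xi,y_\zeta)$ with $\mathbb Ey_\zeta<2^{-\Lambda/2}$, and discard the final remainder $x'$. The discarded terms contribute at most
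$$4\Lambda^{2D}\big(\Lambda^D2^{-\Lambda/2}+P^{-D}\big)\le\Lambda^{-D}$$
in absolute value. The weights $w=\mathbb E\xi\cdot\mathbb Ey_\zeta$ of the retained pairs sum to at most $1$.

**Fourier decay.** Fix a retained pair. Let $\chi$ depend exactly on a set $S$ of $j$ ports disjoint from $I$, and put
$$\phi(b)=\mathbb E_a[\xi\,\chi(z)]=\sum_\beta\mathbb E[\xi1_{a_S=\beta}]\prod_{\pi\in S}\chi_\pi(b_{\pi,\beta_\pi}).$$
By (9), the squares of these coefficients sum to at most $P^{-j}(\mathbb E\xi)^2$.

We use Khintchine's inequality in the following form. For independent centered complex variables $\epsilon_i$ of modulus one and $q\ge2$,
$$\Big\|\sum_it_i\epsilon_i\Big\|_{L^q}\le C_0\sqrt q\,\|t\|_2,$$
with an absolute constant $C_0$. Apply it to one table at a time, using Minkowski's inequality between applications. With $q=\Lambda$, this gives
$$\|\phi\|_{L^q}\le(C_0^2\Lambda/P)^{j/2}\,\mathbb E\xi\le\Lambda^{-3j}\,\mathbb E\xi.$$
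Interpolation between $L^1$ and $L^2$ gives
$$\|y_\zeta\|_{L^{q/(q-1)}}\le(\mathbb Ey_\zeta)^{1-2/q}\le2\,\mathbb Ey_\zeta.$$
Let $h_\chi=\mathbb E[\xi y_\zeta\chi(z)]/w$. By Hölder's inequality, $|h_\chi|\le2\Lambda^{-3|\chi|}$. Hence
$$h_1=1,\qquad\sum_{\chi\ne1}|h_\chi|\le1,\qquad\sum_{|\chi|>D}|h_\chi|\le\Lambda^{-2D}.\tag{10}$$

**Contribution of a retained pair.** On the support of the pair, $z_I=\zeta$. Expanding $\psi$ in the remaining variables gives
$$\mathbb E[\xi y_\zeta\psi(z)]=w\sum_\chi h_\chi\psi_\chi,\qquad\psi_\chi=|\Sigma_I|\,\mathbb E[\psi\,1_{z_I=\zeta}\,\bar\chi].$$
We always have $|\psi_\chi|\le2\Lambda^D$. For $|\chi|\le D$, we have $\psi_\chi=|\Sigma_I|\,\widetilde{\mathbb E}[1_{z_I=\zeta}\bar\chi]$, and Lemma 4(b) gives $|\psi_\chi|\le\psi_1+2\gamma\Lambda^D$. By (10),
$$\sum_\chi h_\chi\psi_\chi\ge-2\gamma\Lambda^D-2\Lambda^{-D}\ge-3\Lambda^{-D}.$$
Summing over the retained pairs and adding the discarded terms proves (8).

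Finally, suppose that $xy^\top$ is supported in $R_s$. The two pointers defining $R_s$ are constant on the support of $x$, so maximality forces both ports into every chosen $I$. Each retained $\zeta$ then contains a forbidden assignment. Lemma 4(b) gives $|\psi_\chi|\le\gamma\Lambda^D$ for $|\chi|\le D$, and (10) gives $|\sum_\chi h_\chi\psi_\chi|\le3\Lambda^{-D}$. The two-sided bound follows, which completes the proof of Proposition 2. ∎
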